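# The Signed Laplacian with unequal clusters: exact error exponents and the optimal regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cucuringu, Singh, Sulem and Tyagi cluster a signed graph into $k$ groups using $k-1$ eigenvectors of a Signed Laplacian with regularization parameters $\gamma^+,\gamma^-$. In the Signed Stochastic Block Model with average degree $d$ and noise level $\eta$, they prove polynomial error bounds for nearly equal clusters. They conjecture that the restriction on sizes is unnecessary, and ask how $\gamma^+$ and $\gamma^-$ should be chosen.

We determine how far these guarantees can be improved. We give matching upper and lower bounds on the eigenspace error for arbitrary cluster sizes, and we compute the exact exponential rate of mis-clustering as $d\to\infty$ arbitrarily slowly. When $k\ge3$ and the two smallest clusters differ in size, an admissible regularization attains the information-theoretic rate if and only if
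$$\gamma^+-\gamma^-\sim(1-2/k)(1-2\eta)\,d\qquad\text{and}\qquad\gamma^++\gamma^-\gg d .$$
This rule does not involve the cluster sizes and can be implemented from the data. The choices analyzed previously are strictly suboptimal, and they can lose an unbounded factor in the exponent.

## 1 Introduction

**Signed graphs.** Each edge of a signed graph records either similarity or dissimilarity. A good clustering keeps most positive edges inside groups and most negative edges between groups. A standard test bed is the Signed Stochastic Block Model (SSBM) of [CDGT19]. It signs a random graph of average degree $d$ according to a planted partition, and then flips each sign with probability $\eta$.

**Spectral clustering and regularization.** Cucuringu, Singh, Sulem and Tyagi [CSST20] embed the nodes using the $k-1$ smallest eigenvectors of the symmetric Signed Laplacian, and then run $k$-means. For sparse graphs, they first add weights $\gamma^+/n$ and $\gamma^-/n$ to every pair in the positive and negative subgraphs. For fixed $k$ and $\eta$, they bound the mis-clustered fraction by $O(\ln n/d)$ without regularization, and by $O(d^{-1/4})$ when $\gamma^++\gamma^-\approx d^{7/8}$. Both bounds require nearly equal clusters. For $k=3$, the smallest cluster must exceed 95% of the largest.

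**Motivation.** That work leaves two questions about this method. Its Remark 3.6 conjectures that the alignment theorem extends to very unbalanced clusters. Its Remark 3.11 and its conclusion ask how to choose $\gamma^+$ and $\gamma^-$, since the theory sees only their sum while the experiments distinguish them.

The two questions are linked. A node has $k$ signed degrees, one towards each cluster, and an embedding in $\mathbb R^{k-1}$ discards one linear combination of them. For equal clusters, the discarded direction carries no information about the label. For unequal clusters it generally does, unless $\gamma^+-\gamma^-$ takes one particular value.

**Paper outline.** Section 2 sets up the problem, and Section 3 states the results. Section 4 contains the deterministic analysis. Section 5 proves the concentration results, and Section 6 turns them into mis-clustering rates. Section 7 concludes, and the Appendix lists the published tools that we use.

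### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $e_a$ for a standard basis vector. Square roots of vectors, and the product $\circ$, act entrywise. "With high probability" (whp) means with probability tending to one as $n\to\infty$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 1.2 Related literature on signed clustering and optimality of spectral methods

**Signed clustering.** The Signed Laplacian method is due to Kunegis et al. [K+10]. It is analyzed for equal clusters in [CDGT19, MTH19], and for nearly equal clusters in [CSST20]. Wang, Wang and So [WWS22] study exact recovery of two communities in a signed model.

The SSBM is a labeled block model. For such models, Yun and Proutière [YP16] found the best possible error rate and attained it by a spectral step followed by likelihood refinement. The rate is a Chernoff–Hellinger divergence in the sense of [AS15]. It is our benchmark, and we ask whether the Signed Laplacian embedding itself retains enough information to reach it.

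**Optimality of spectral methods.** For two equal unsigned communities, eigenvectors of the adjacency matrix [AFWZ20] and of Laplacians [DLS21] achieve exact recovery at the threshold. Two further works are closest to ours.

- Zhang [Z24] finds the exact exponent of spectral clustering with a trimmed, unsigned adjacency matrix. Our Section 5.3 uses the leave-one-out method of [AFWZ20] and Zhang's idea of a truncated $\ell_2$ estimate.
- Dhara, Gaudio, Mossel and Sandon [DGMS24] show that, in censored block models, spectral algorithms based on one matrix are usually suboptimal. Our obstruction is different, because one matrix does suffice in the SSBM. The loss comes from the discarded eigenvector and from the degree normalization.

**Regularization in the sparse regime.** Regularization by a constant matrix comes from [ACBL13] and is analyzed in [JY16, LLV17]. Joseph and Yu [JY16] already observed that large parameters can help. A choice of parameter aimed at weak recovery is proposed in [DCT20]. These works concern unsigned graphs, which have only one parameter.

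### 1.3 Summary of our main contributions

1. We settle the aspect ratio conjecture (Theorem 3.1). The hypothesis can be removed, but for $k\ge3$ the required degree must then depend on the sizes. We find this dependence up to constants.
2. We find the exact mis-clustering exponent of the embedding (Theorem 3.2). The lower bound holds even for rounding rules chosen with knowledge of the true clusters.
3. We characterize the optimal regularization (Theorem 3.3), and attain the optimal rate with a procedure that needs only the graph and $k$ (Theorem 3.5).
4. We construct examples in which the choices of [CSST20] lose an unbounded factor in the exponent (Theorem 3.4).

## 2 Problem setup

### 2.1 Clustering via the regularized Signed Laplacian

Let $A\in\{0,\pm1\}^{n\times n}$ be the adjacency matrix, with positive and negative parts $A^\pm$. Let $D$ be the diagonal matrix of the degrees $D_v=\sum_u|A_{uv}|$. For $\gamma^\pm\ge0$ and $\gamma=\gamma^++\gamma^-$, the regularized Signed Laplacian is
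$$L_\gamma=I-(D+\gamma I)^{-1/2}\Big(A+\frac{\gamma^+-\gamma^-}{n}J\Big)(D+\gamma I)^{-1/2}.$$
The case $\gamma=0$ is the symmetric Signed Laplacian. The columns of $V\in\mathbb R^{n\times(k-1)}$ are orthonormal eigenvectors for the $k-1$ smallest eigenvalues of $L_\gamma$.

An *$N$-cell rounding* partitions $\mathbb R^{k-1}$ into at most $N$ convex cells and assigns a cluster label to each cell. A node receives the label of the cell containing its row of $V$. Assigning each row to the nearest of $k$ centres is an example, with $N=k$. We write $\mathrm{err}_N$ for the smallest number of mislabeled nodes over all $N$-cell roundings. The minimum is taken after seeing both the graph and the true clusters.

### 2.2 Signed Stochastic Block Model (SSBM)

The nodes form clusters $C_1,\dots,C_k$ of sizes $n_1\ge\dots\ge n_k$, and $a(v)$ is the cluster of node $v$. Each pair is an edge independently with probability $p$. An edge is positive inside a cluster and negative otherwise, and its sign is then flipped with probability $\eta$. Put
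$$d=np,\qquad\theta=1-2\eta.$$
Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix, and let $\Theta$ be $Z$ with its columns normalized.

Except in Theorem 3.1, we work under the following assumption. We call a regularization satisfying (b) *admissible*.

**Assumption 2.1.**

- (a) The numbers $k\ge3$ and $\eta\in(0,1/2)$ are fixed, $n_a/n\to s_a>0$, $d\to\infty$ and $d=O(\ln n)$.
- (b) We have $\gamma/d\to g\in[0,\infty]$ and $(\gamma^+-\gamma^-)/d\to h\in\mathbb R$. Moreover, either $1\ll\gamma\ll d^2$ or $\liminf d/\ln n>1$.
- (c) Either $h<\theta$ or $s_{k-1}>s_k$.

Note that $|h|\le g$. Both Signed Laplacian methods analyzed in [CSST20] have $g=h=0$.

With $s=(s_1,\dots,s_k)^\top$ and $S=\operatorname{diag}(s)$, define
$$B=2\theta I-(\theta-h)J,\qquad K=S^{1/2}BS^{1/2}=2\theta S-(\theta-h)\sqrt s\sqrt s^{\top}.$$
Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $K$, with orthonormal eigenvectors $R_1,\dots,R_k$. Put
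$$R=[R_1\cdots R_{k-1}],\qquad\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_{k-1}),\qquad w=S^{1/2}R_k.$$
Condition (c) only serves to make $\mu_k$ simple (Lemma 4.1), so that the limiting embedding is well defined.

### 2.3 Degree profiles and the error exponent

The *profile* $x_v\in[0,\infty)^{2k}$ of a node has coordinates
$$x_{v,b}^\pm=d^{-1}\,\#\{u\in C_b:A_{uv}=\pm1\}.$$
For a profile $x$, let $|x|$ be the sum of its coordinates. Let $y=y(x)\in\mathbb R^k$ be the vector of signed degrees $y_b=x_b^+-x_b^-$.

The limiting mean profile $m^a$ of a node in $C_a$ has coordinates $(s_a(1-\eta),s_a\eta)$ towards $C_a$, and $(s_b\eta,s_b(1-\eta))$ towards every other $C_b$. Thus $|m^a|=1$ and
$$\bar y^a:=y(m^a)=\theta(2s_ae_a-s).$$
Deviations from $m^a$ are measured by the Poisson rate function
$$I_a(x)=\sum_{i=1}^{2k}\psi(x_i,m^a_i),\qquad\psi(t,m)=t\ln(t/m)-t+m.$$
Since $I_a(0)=1$, the set $\{I_a\le\tau\}$ is compact and avoids $0$ whenever $\tau<1$.

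For $x\ne0$, define
$$\omega(x)=1+\frac{|x|-1}{1+g},\qquad\Psi(x)=\frac{y(x)+hs}{\sqrt{\omega(x)}},\qquad\Phi(x)=\Lambda^{-1}R^\top S^{-1/2}\Psi(x).$$
We will show that the rescaled row of node $v$ is close to $\Phi(x_v)$. Since $\Psi(m^a)=SBe_a$, the centre of cluster $a$ is
$$f_a:=\Phi(m^a)=R^\top e_a/\sqrt{s_a}.$$
Also, $\Phi(x)=\Phi(x')$ if and only if $\Psi(x)-\Psi(x')\in\mathbb Rw$. So $w$ is the direction that the embedding discards.

The *exponent of the embedding* is
$$\mathcal E=\min_{a\ne b}\ \inf\big\{\max(I_a(x),I_b(x')):\ \Psi(x)-\Psi(x')\in\mathbb Rw\big\}.\tag{1}$$
We compare it with
$$\mathcal E^*=(s_{k-1}+s_k)\big(\sqrt{1-\eta}-\sqrt\eta\big)^2<2/3.$$
This is the exponent of the best possible algorithm when the labels are random [YP16]. Our proofs do not use that fact.

## 3 Summary of main results

### 3.1 Eigenspace alignment

**Theorem 3.1 (Arbitrary cluster sizes).** *Fix $k\ge2$ and $\eta\in(0,1/2)$. Let $\gamma=0$ and $2\ln n\le d\le n$. Let the sizes $n_a\ge1$ depend arbitrarily on $n$, and form $K$ with $s_a=n_a/n$ and $h=0$. There are $c,C>0$, depending only on $k$ and $\eta$, such that whp*
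$$c\min\Big\{1,\frac1{\mu_{k-1}\sqrt d}\Big\}\le\min_{O\text{ orthogonal}}\|V-\Theta RO\|\le\frac C{\mu_{k-1}\sqrt d}.$$
*Moreover,*
$$\frac{\mu_{k-1}}\theta\in\begin{cases}\{1\}&\text{if }k=2,\\ \big[2\sqrt{s_1s_2s_3},\,2\sqrt{3s_1s_2s_3}\big]&\text{if }k=3,\\ [2s_k,\,4s_k]&\text{if }k\ge4.\end{cases}\tag{2}$$

The matrix $\Theta R$ is the target in [CSST20, Theorem 3.4]. The conjecture is therefore true if the constant in the degree condition may depend on the sizes. For $k\ge3$, it is false if that constant depends only on $k$, $\eta$ and the accuracy. For example, if $k\ge4$ and $s_k\le d^{-1/2}$, the error stays bounded below however large $d/\ln n$ is.

### 3.2 The mis-clustering exponent

**Theorem 3.2 (Exact exponent).** *Under Assumption 2.1, the following hold for every $\varepsilon>0$.*

1. *For some fixed $N$, whp $\mathrm{err}_N\le ne^{-(\mathcal E-\varepsilon)d}$.*
2. *For every fixed $N$, whp $\mathrm{err}_N\ge\lfloor ne^{-(\mathcal E+\varepsilon)d}\rfloor$.*

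In particular, the threshold for exact recovery from the embedding is $d=\ln n/\mathcal E$.

### 3.3 Choice of the regularization parameters

Put $h^*=(1-2/k)\,\theta$.

**Theorem 3.3 (Optimal regularization).** *Under Assumption 2.1, $\mathcal E\le\mathcal E^*$. Equality holds if $(g,h)=(\infty,h^*)$, and also if all $s_a$ are equal. If $s_{k-1}>s_k$, then equality holds only if $(g,h)=(\infty,h^*)$.*

The two conditions have separate causes.

1. At $h=h^*$, the matrix $B=2\theta(I-J/k)$ is the Gram matrix of a regular simplex, familiar from Max-$k$-Cut [FJ97]. It has rank $k-1$, so $k-1$ eigenvectors lose nothing.
2. A nonzero $h$ shifts the signed degrees by $hs$. The normalization divides this shift by a random quantity, which adds noise unless $\gamma\gg d$.

So for $s_{k-1}>s_k$, no admissible regularization of size $O(d)$ is optimal. The next theorem measures the loss at $h=0$.

**Theorem 3.4 (Size of the loss).** *Let Assumption 2.1 hold with $h=0$. Below, $C$ depends only on $k$ and $\eta$, and $\sigma>0$ is sufficiently small in terms of them.*

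1. *For all cluster sizes, $\mathcal E\ge\theta^2s_{k-1}^2/64$.*
2. *If $k=3$ and $s=(1-\sigma-\sigma^4,\sigma,\sigma^4)$, then $\mathcal E\le C\sigma^2$, whereas $\mathcal E^*\ge\sigma/C$.*
3. *Let $k\ge4$, $s_1=\dots=s_{k-1}$ and $s_k=\sigma$. Run a constant-factor approximation of $k$-means on $V$, and assign each row to its nearest centre. Whp this mis-clusters at least $\lfloor ne^{-C\sigma d}\rfloor$ nodes, whereas $\mathcal E^*\ge1/C$.*

In the example of part 2, exact recovery from the embedding needs degree of order $\sigma^{-2}\ln n$, although order $\sigma^{-1}\ln n$ suffices for the problem itself. Part 1 shows that this quadratic loss is the worst possible.

**A data-driven procedure.** Let $\hat d$ be the average degree and put $\gamma=2^{\lceil\frac32\log_2\hat d\rceil}$. Below, "$k$-means" stands for any constant-factor approximation.

1. Run $k$-means on $V$ with $\gamma^\pm=\gamma/2$. Let $\hat\eta$ be the fraction of edges whose sign disagrees with the resulting partition.
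2. Recompute $V$ with $\gamma^\pm=\frac12\big(\gamma\pm(1-2/k)(1-2\hat\eta)\hat d\big)$. Run $k$-means again, obtaining centres $\hat f_a$ and cluster sizes $\hat n_a$.
3. Write each row as $\sum_at_a\hat f_a$ with $\sum_at_a=1$. Give it the label that maximizes $\hat n_a(2t_a-1)$.

**Theorem 3.5 (Attaining the optimal rate).** *Under Assumption 2.1(a), for every $\varepsilon>0$, this procedure whp mis-clusters at most $ne^{-(\mathcal E^*-\varepsilon)d}$ nodes, up to a permutation of the labels.*

## 4 Analysis of the expected Signed Laplacian

### 4.1 The spectrum and the discarded direction

The equation $KR_k=\mu_kR_k$ is equivalent to
$$(2\theta-\mu_k/s_a)\,w_a=(\theta-h)\sum_bw_b\qquad\text{for all }a.\tag{3}$$

**Lemma 4.1.** *We always have $\mu_{k-1}\ge2\theta s_k$. Moreover:*

1. *If $h<\theta$, then $\mu_k$ is simple and $w$ may be taken positive.*
2. *If $h=h^*$, or if $h<\theta$ and all $s_a$ are equal, then $w$ is a multiple of $\mathbf 1$.*
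3. *If $s_{k-1}>s_k$, then $\mu_k$ is simple, and $w_{k-1}=w_k$ only if $h=h^*$.*

*Proof.* On the hyperplane orthogonal to $\sqrt s$, the quadratic forms of $K$ and $2\theta S$ agree. This gives the bound on $\mu_{k-1}$.

Part 1 is the Perron–Frobenius theorem, since the off-diagonal entries of $K$ are negative. Part 2 follows by symmetry for equal sizes. For $h=h^*$, it holds because $B$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

For part 3, test $K$ on a vector that is orthogonal to $\sqrt s$ and supported on $\{k-1,k\}$. This gives $\mu_k<2\theta s_{k-1}$. If $w_k=0$, then the right side of (3) vanishes, which forces $w=0$. So every eigenvector for $\mu_k$ has a nonzero last coordinate, and $\mu_k$ is simple. If $w_{k-1}=w_k$, then (3) gives $\mu_k=0$. Hence $\det B=0$, which means $h=h^*$. ∎

**Lemma 4.2.** *Let $h=0$ and $k\ge2$. Then $\mu_k\le0$ and (2) holds. If $k\ge3$ and $w$ is scaled to have sum one, then for some $\nu>0$,*
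$$w_a=\frac{s_a}{2s_a+\nu},\qquad\text{and hence}\qquad\tfrac12>w_1\ge\dots\ge w_k>0.\tag{4}$$

*Proof.* The principal minor of $K/\theta$ on an index set $T$ equals $2^{|T|}(1-|T|/2)\prod_{a\in T}s_a$. So $\mu_k\le0$, with strict inequality if $k\ge3$. Then (3) gives (4) with $\nu=-\mu_k/\theta$.

For $k=2$, the eigenvalues of $K/\theta$ are $1$ and $0$. For $k=3$, they solve $\lambda^2(1-\lambda)=4s_1s_2s_3$. The middle root lies in $(0,2/3]$, which gives (2).

Let $k\ge4$ and $\lambda=\mu_{k-1}/\theta$. By interlacing, $2s_k\le\lambda\le2s_{k-1}$, so we may assume $s_{k-1}>s_k$. Then $\lambda$ is the root of $\sum_as_a/(2s_a-\lambda)=1$ in $(2s_k,2s_{k-1})$. The first $k-1$ terms each exceed $1/2$. Thus $s_k/(\lambda-2s_k)\ge(k-3)/2$, and $\lambda\le4s_k$. ∎

### 4.2 Proof of Theorem 3.3

Fix $a\ne b$, and put
$$\ell=\ln\frac{1-\eta}\eta,\qquad x^*=\sqrt{m^a\circ m^b},\qquad\mathcal E_{ab}=(s_a+s_b)\big(\sqrt{1-\eta}-\sqrt\eta\big)^2.$$
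Direct computation gives
$$I_b(x)-I_a(x)=\ell\,(y_a-y_b),\qquad\frac{I_a(x)+I_b(x)}2=\mathcal E_{ab}+\sum_i\psi(x_i,x_i^*).\tag{5}$$
At $x^*$ we have $y_a=y_b=0$, so $I_a(x^*)=I_b(x^*)=\mathcal E_{ab}$. Taking $x=x'=x^*$ in (1) shows that $\mathcal E\le\mathcal E^*$.

**Sufficiency.** In both stated cases, $w$ is a multiple of $\mathbf 1$. So two profiles $x,x'$ allowed in (1) have the same value of $\Psi_a-\Psi_b$. Since either $\omega\equiv1$ or $s_a=s_b$, they also have the same sign of $y_a-y_b$. If this sign is nonpositive, (5) gives $I_a(x)\ge\mathcal E_{ab}$. Otherwise it gives $I_b(x')\ge\mathcal E_{ab}$. Hence $\mathcal E=\mathcal E^*$.

**Necessity.** Let $(a,b)=(k-1,k)$ and $s_a>s_b$. Suppose that $\Phi$ is constant along a smooth curve through $x^*$, and that $y_a-y_b$ has nonzero derivative along this curve at $x^*$. By (5), $I_a<\mathcal E^*$ on one side of $x^*$ and $I_b<\mathcal E^*$ on the other. Hence $\mathcal E<\mathcal E^*$. It remains to construct such a curve.

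If $h\ne h^*$, take $x^\pm(t)=x^{*\pm}\pm tw/2$. Then $|x|$ is constant and $y$ moves by $tw$, so $\Phi$ is constant. The derivative of $y_a-y_b$ is $w_a-w_b$, which is nonzero by Lemma 4.1.

If $h=h^*$ and $g<\infty$, choose the curve so that
$$|x(t)|=|x^*|+t,\qquad y(x(t))+hs=\sqrt{1+\frac t{|x^*|+g}}\ \big(y(x^*)+hs\big).\tag{6}$$
This is possible because the linear map $x\mapsto(|x|,y)$ is onto and $x^*$ has positive coordinates. Along this curve $\Psi$ is constant. The derivative of $y_a-y_b$ is $h(s_a-s_b)/(2(|x^*|+g))$, which is nonzero because $k\ge3$. ∎

### 4.3 Proof of Theorem 3.4, parts 1 and 2

**Part 1.** Suppose that $I_a(x)\le\tau\le1/36$. Since $\psi(t,m)\ge(\sqrt t-\sqrt m)^2$, Cauchy–Schwarz gives $\|x-m^a\|_1\le3\sqrt\tau\le1/2$. It follows that $\|\Psi(x)-\bar y^a\|_1\le8\sqrt\tau$.

For $a<b$, define
$$\phi=e_a-\frac{w_a}{w_1}e_1\quad\text{if }a>1,\qquad\phi=e_1-\frac{w_1}{1-w_1}\sum_{j>1}e_j\quad\text{if }a=1.$$
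By (4), we have $\phi\perp w$, $\|\phi\|_\infty\le1$ and $\langle\phi,\bar y^a-\bar y^b\rangle\ge2\theta s_{k-1}$. So a pair in (1) with both rates at most $\tau$ forces $2\theta s_{k-1}\le16\sqrt\tau$. This is the claimed bound.

**Part 2.** By (4), $w_2>1/4$ and $w_3\le s_3/\nu$. Also,
$$w_3=(\tfrac12-w_1)+(\tfrac12-w_2)\le\frac\nu{2s_2}.$$
Multiplying the two bounds on $w_3$ gives $w_3\le\sigma^{3/2}$. With $t=2\theta s_2/w_2$, we therefore have
$$\bar y^3+tw=\bar y^2+(u_1,0,u_3),\qquad0<u_1\le C\sigma,\quad0<u_3\le C\sigma^{5/2}.$$

Obtain $x$ from $m^2$ by adding $u_3$ to $x_3^+$ and adding $(\pm u_1-u_3)/2$ to $x_1^\pm$. Then $|x|=1$ and $\Psi(x)-\Psi(m^3)=tw$. We use $\psi(m+u,m)\le u^2/m$ for the coordinates $x_1^\pm$, and $\psi(m+u,m)\le u\ln(1+u/m)$ for $x_3^+$. This gives
$$\mathcal E\le I_2(x)\le C\sigma^2+C\sigma^{5/2}\ln(1/\sigma)=O(\sigma^2).\qquad∎$$

## 5 Concentration results for the regularized Signed Laplacian

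### 5.1 Concentration in operator norm

By passing to subsequences, we may assume that one of two cases holds.

- **Dense case:** $\liminf d/\ln n>1$. By the Chernoff bound, there is $c_0\in(0,1)$ such that whp all degrees are at least $c_0d$. Put $\Gamma=\gamma+c_0d$.
- **Sparse case:** $d\le1.1\ln n$ and $1\ll\gamma\ll d^2$. Put $\Gamma=\gamma$.

Define
$$\omega_v=\frac{\max(D_v+\gamma,\Gamma)}{d+\gamma},\qquad\Omega=\operatorname{diag}(\omega_v),\qquad W=\frac{A-p\theta(2ZZ^\top-J)}d,\qquad\alpha=\frac{d+\gamma}{\Gamma d}.$$
Then $\|\Omega^{-1}\|\le\alpha d$ and $\alpha\to0$. In the dense case, $\alpha=O(1/d)$.

**Lemma 5.1.** *There is a deterministic $\varepsilon_n\to0$ such that the event*
$$\mathcal G=\Big\{\|\Omega^{-1/2}W\Omega^{-1/2}\|\le\varepsilon_n,\quad\|(\Omega^{1/2}-\Omega^{-1/2})\mathbf 1\|\le\varepsilon_n\sqrt n\Big\}$$
*has probability $1-O(n^{-2})$. In the dense case one can take $\varepsilon_n=C/\sqrt d$, for any cluster sizes and any $d\le n$.*

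*Proof.* It suffices to show that, for both signs and some $\delta\to0$,
$$\|\Omega^{-1/2}(A^\pm-\mathbb EA^\pm)\Omega^{-1/2}\|\le\delta d.\tag{7}$$
Indeed, (7) bounds both $W$ and $\tilde W=(A^++A^--pJ)/d$, after normalization by $\Omega$, by $\delta'=2\delta+\alpha$. The term $\alpha$ accounts for the diagonal. Since $|\omega_v-1|\le|(\tilde W\mathbf 1)_v|$, the quantity $Q=\|(\Omega^{1/2}-\Omega^{-1/2})\mathbf 1\|$ satisfies
$$Q\le\delta'\|\Omega^{1/2}\mathbf 1\|\le\delta'(\sqrt n+Q).$$
Hence $Q\le2\delta'\sqrt n$.

In the dense case, (7) holds with $\delta=C/\sqrt d$ by (T1).

In the sparse case, let $H=\{v:D_v\notin[d/2,2d]\}$ and $T_v=(1+D_v)\mathbf 1_{v\in H}$. By the Chernoff bound, $\mathbb Ee^{2cT_v}\le1+e^{-c'd}$ for suitable $c,c'>0$. By (T3) and Markov's inequality, $\sum_vT_v\le n/d^4$ with probability $1-O(n^{-2})$.

With the same probability, every set of $j\le n/d^4$ nodes spans at most $4j$ edges. Indeed, the union bound gives a failure probability of at most
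$$\sum_{j\le n/d^4}\binom nj\Big(\frac{ejp}8\Big)^{4j}\le\sum_{j\le n/d^4}\Big(\frac{d^4j^3}{n^3}\Big)^j=O(n^{-2}).$$

On these two events, the edges meeting $H$ can be oriented so that all out-degrees are at most $8$. Apply $2|z_uz_v|\le\sqrt{\gamma/8}\,z_u^2+\sqrt{8/\gamma}\,z_v^2$ to each oriented edge $u\to v$. For all $z\in\mathbb R^n$, we get
$$\sum_{u\to v}2|z_uz_v|\le\sqrt{8/\gamma}\sum_v(D_v+\gamma)z_v^2.$$

By (T2), the block $H^c\times H^c$ of $A^\pm-\mathbb EA^\pm$ has norm at most $C\sqrt d$. On this block, $D_v+\gamma\ge(d+\gamma)/2$. Outside it, $\mathbb EA^\pm$ has Frobenius norm at most $\sqrt2/d$.

After normalization by $D+\gamma I$, each of these three pieces has norm $O(\gamma^{-1/2})$. So (7) holds with $\delta=C(d+\gamma)/(d\sqrt\gamma)\to0$. ∎

Whp $\omega_v=(D_v+\gamma)/(d+\gamma)$ for every $v$. Let $B_n$ be $B$ with $h$ replaced by $(\gamma^+-\gamma^-)/d$. Then
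$$M:=\frac{d+\gamma}d(I-L_\gamma)=\Omega^{-1/2}\Big(W+\frac1nZB_nZ^\top\Big)\Omega^{-1/2}.\tag{8}$$
On $\mathcal G$ we have $\|\Omega^{\pm1/2}\mathbf 1-\mathbf 1\|\le\varepsilon_n\sqrt n$. The entries of $ZB_nZ^\top$ are bounded, so a Frobenius norm estimate on the low-rank term gives
$$\big\|M-n^{-1}ZB_nZ^\top\big\|\le C\varepsilon_n.\tag{9}$$

### 5.2 Proof of Theorem 3.1

Here (9) reads $\|M-\Theta K\Theta^\top\|\le C/\sqrt d$. By Lemma 4.2, the gap below the top $k-1$ eigenvalues of $\Theta K\Theta^\top$ is $\mu_{k-1}$. The upper bound follows from (T4).

For the lower bound, let $P=I-\Theta\Theta^\top$. We claim that whp
$$\|PMz\|\ge c\|z\|/\sqrt d\qquad\text{for all }z\text{ in the range of }\Theta.\tag{10}$$
Condition on the unsigned graph, whose degrees whp lie in $[cd,Cd]$, and fix a unit vector $z$. Then $Mz=T\varsigma$, where $\varsigma$ is the vector of independent edge signs. The column of $T$ for the edge $uv$ is $(z_ue_v+z_ve_u)/\sqrt{D_uD_v}$.

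We have $\|T\|\le C/d$ and $\|T\|_F^2\ge c/d$. Therefore
$$\mathbb E\|PT\varsigma\|^2\ge4\eta(1-\eta)\big(\|T\|_F^2-k\|T\|^2\big)\ge c/d.$$
By (T5), $\operatorname{Var}\|PT\varsigma\|\le C/d^2$. Chebyshev's inequality now gives (10) for this $z$. Since $\|PM\|\le C/\sqrt d$, a net of bounded size extends it to all $z$.

Let $\varphi$ be the unit eigenvector for the $(k-1)$st largest eigenvalue $\lambda$ of $M$, and write $\varphi=z+P\varphi$. Then
$$PMz=\lambda P\varphi-PMP\varphi,\qquad|\lambda|\le\mu_{k-1}+C/\sqrt d.$$
By (10),
$$(\mu_{k-1}+C/\sqrt d)\,\|P\varphi\|\ge c\|z\|/\sqrt d.$$
Either $\|P\varphi\|\ge1/2$ or $\|z\|\ge1/2$. Since $\|P\varphi\|\le\|V-\Theta RO\|$ for every $O$, the lower bound follows. ∎

### 5.3 An entrywise estimate for the resolvent

Exponential rates require control of all but an exponentially small fraction of the rows. We obtain it first for a resolvent, which does not depend on $\gamma^+-\gamma^-$.

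**Proposition 5.2.** *Fix $\zeta_0>0$ and $\varepsilon\in(0,1)$, and let $z$ be a column of $Z$. Put*
$$G(\zeta)=(\Omega-\zeta W)^{-1}z,\qquad\hat G(\zeta)=\Omega^{-1}(z+\zeta Wz).$$
*Whp, all but at most $ne^{-3d/4}$ nodes satisfy $\sup_{|\zeta|\le\zeta_0}|G_v(\zeta)-\hat G_v(\zeta)|\le2\varepsilon$.*

*Proof.* Fix a complex $\zeta$ with $|\zeta|=2\zeta_0$. All constants and $o(1)$ terms below are deterministic, and uniform in $\zeta$ and $v$.

**1. Bounds in norm.** On $\mathcal G$, the matrix $\Omega-\zeta W$ and its principal submatrices have inverses of norm at most $2\alpha d$. The vector $r=G-z$ solves
$$(\Omega-\zeta W)r=(I-\Omega)z+\zeta Wz,$$
so $\|\Omega^{1/2}r\|\le C\varepsilon_n\sqrt n$. Hence, for some $\beta\to0$ with $\beta\ge1/d$,
$$\|r\|_1\le\beta^2n,\qquad\|r\|^2\le nd.\tag{11}$$

**2. Removing one node.** Fix $v$. Define $W',\Omega',G',r'$ by the same formulas for the graph with $v$ deleted, keeping $p,d,\gamma,\Gamma$ unchanged. These objects are independent of the edge indicators $\xi_u=|A_{uv}|$.

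Let $\mathcal G'\supseteq\mathcal G$ be the event that some choice of the edges at $v$ completes the deleted graph to one in $\mathcal G$. We have
$$0\le\omega_u-\omega'_u\le\frac{\xi_u}{d+\gamma}\le\frac{\omega_u}\Gamma,\qquad\Gamma\to\infty.$$
So on $\mathcal G'$, the bounds defining $\mathcal G$ hold for $W',\Omega'$ with another $o(1)$ sequence. After enlarging $\beta$, (11) therefore holds for $r'$ on $\mathcal G'$. In particular, $U=\{u:|r'_u|>\beta\}$ has at most $\beta n$ elements.

Put $\beta'=|\ln\beta|^{-1/2}$. Call $v$ *ordinary* if $c_1d\le D_v\le C_1d$ and $v$ has at most $\beta'd$ neighbours in $U$. We choose $c_1$ small and $C_1$ large. Conditionally on a deleted graph in $\mathcal G'$, Chernoff bounds then give
$$\mathbb E\big[(1+D_v/d)^2\,\mathbf 1_{v\text{ not ordinary}}\big]\le e^{-0.9d}.\tag{12}$$
Here the condition on $U$ fails with probability at most $(2e\beta/\beta')^{\beta'd/2}$, which is smaller than $e^{-Cd}$ for every fixed $C$. The bound (12) remains true if we also condition on $\xi_u=1$ for one node $u$.

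If $c_1d\le D_v\le C_1d$, then $|\hat G_v|$ is bounded by a constant, which we call $t-2$. Define the excesses
$$q_u=(|r_u|-t)_+,\qquad q'_u=(|r'_u|-t)_+,\qquad\chi_u=(|G_u-\hat G_u|-\varepsilon)_+,$$
and put $Y=\|\xi\circ q'\|/\sqrt d$.

**3. Ordinary nodes.** Assume that $\mathcal G$ holds and $v$ is ordinary. A subscript $-v$ deletes coordinate $v$. The vector $b=(W_{uv})_{u\ne v}$ has norm at most $C/\sqrt d$. Subtracting the equations for $G$ and $G'$ gives
$$(\Omega_{-v}-\zeta W')(G_{-v}-G')=\zeta G_vb-(\Omega_{-v}-\Omega')G'.$$
The last term has norm at most $\|\xi\circ G'\|/d\le C(1+Y)/\sqrt d$. Thus
$$\|G_{-v}-G'\|\le C\alpha\sqrt d\,(1+Y+|G_v|).\tag{13}$$

Since $q'$ is supported on $U$, Cauchy–Schwarz gives
$$|b^\top r'|\le\frac1d\sum_u\xi_u|r'_u|+\frac{\|r'\|_1}n\le C_1\beta+t\beta'+\sqrt{\beta'}\,Y+\beta^2.$$
Row $v$ of the equation for $G$ reads
$$\omega_v(G_v-\hat G_v)=\zeta\big[W_{vv}r_v+b^\top r'+b^\top(G_{-v}-G')\big].$$
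The right side is at most $o(1)(1+Y+|G_v|)$ in modulus. As $\omega_v\ge c_1$ and $\hat G_v$ is bounded, we obtain $|G_v-\hat G_v|\le o(1)(1+Y)$. Hence
$$q_v\le\chi_v\le o(1)\,Y.\tag{14}$$
Using $|G_v|\le C(1+Y)$ and $\sqrt d\,Y\le\|q'\|$ in (13), we also obtain
$$\|q'\|\le2\|q\|+C\alpha\sqrt d.\tag{15}$$

**4. Other nodes.** Extend $G'$ by zero at $v$. The vector $(\Omega-\zeta W)(G-G')$ equals $z_v+\zeta b^\top G'$ at $v$, and $-(\Omega_{-v}-\Omega')G'$ elsewhere. So on $\mathcal G$,
$$|G_v|^2\le Cd^2(1+D_v/d)\big(1+\|\xi\circ G'\|^2/d\big).$$
Also, $|\hat G_v|\le Cd(1+D_v/d)$. By (11) and (12),
$$\mathbb E\big[(q_v^2+\chi_v^2)\,\mathbf 1_{\mathcal G}\mathbf 1_{v\text{ not ordinary}}\big]\le Cd^3e^{-0.9d}\le e^{-0.8d}.\tag{16}$$

**5. Closing the estimate.** Let $\Sigma=\mathbb E[(\|q\|^2+\|\chi\|^2)\mathbf 1_{\mathcal G}]$, which is finite. By independence and (12),
$$n\,\mathbb E[Y^2\mathbf 1_{\mathcal G'}]=\mathbb E[\|q'\|^2\mathbf 1_{\mathcal G'}]\le2\,\mathbb E[\|q'\|^2\mathbf 1_{\mathcal G'}\mathbf 1_{v\text{ ordinary}}]\le C(\Sigma+\alpha^2d+1).$$
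The last step uses (15) on $\mathcal G$. Outside $\mathcal G$, it uses $\|q'\|^2\le nd$ and $\mathbb P(\mathcal G^c)=O(n^{-2})$.

Summing (14) and (16) over $v$ now gives
$$\Sigma\le ne^{-0.8d}+o(1)\,(\Sigma+\alpha^2d+1).$$
In the dense case, $\alpha^2d\to0$. In the sparse case, $\alpha^2d\le d\le ne^{-0.8d}$. Hence $\Sigma\le3ne^{-0.8d}+o(1)$.

Finally, on $\mathcal G$, the function $\chi_v(\zeta)^2$ is a convex function of a holomorphic function, so it is subharmonic. By the Poisson formula, its supremum over $|\zeta|\le\zeta_0$ is at most three times its mean over $|\zeta|=2\zeta_0$. So the expected number of nodes violating the proposition on $\mathcal G$ is at most $Cne^{-0.8d}+o(1)$. Markov's inequality at level $\max(1,ne^{-3d/4})$ completes the proof. ∎

### 5.4 The rows of the embedding

**Proposition 5.3.** *There is a random orthogonal matrix $O$ such that the rescaled rows $X_v=\sqrt n\,OV^\top e_v$ have the following properties whp.*

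1. $\sum_v\|X_v-f_{a(v)}\|^2=o(n)$.
2. *For each fixed $\rho>0$, all but at most $ne^{-0.7d}$ nodes satisfy $\|X_v-\Phi(x_v)\|\le\rho$.*

*This remains true if $\gamma^+-\gamma^-$ depends on the graph, provided that $(\gamma^+-\gamma^-)/d\to h$ in probability.*

*Proof.* By (9), $\|M-\Theta K\Theta^\top\|=o(1)$. By Lemma 4.1, $\mu_{k-1}>\max(0,\mu_k)$. So the top eigenvalues of $M$ satisfy $\lambda_j\to\mu_j$ for $j<k$.

Apply (T4) to each distinct value among $\mu_1,\dots,\mu_{k-1}$. This gives an orthogonal $O$ that commutes with $\Lambda$ and satisfies $\|V-\Theta RO\|=o(1)$, which proves part 1. The matrix $RO$ is another valid choice of $R$, so we may assume $O=I$.

Fix $j<k$ and let $F=\sqrt n\,\Omega^{-1/2}Ve_j$. By (8),
$$F=(\Omega-W/\lambda_j)^{-1}Z\kappa,\qquad\text{where}\qquad\kappa=\frac{B_nZ^\top F}{n\lambda_j}=S^{-1/2}R_j+o(1).$$
Apply Proposition 5.2 to every column of $Z$, with $\zeta_0=2/\mu_{k-1}$. Discard the exceptional nodes, and also the nodes with degree outside $[c_1d,C_1d]$. Whp at most $ne^{-0.7d}$ nodes are discarded.

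For a remaining node $v\in C_a$, row $v$ of $WZ$ is $y(x_v)-\bar y^a+o(1)$, and $\omega_v=\omega(x_v)+o(1)$. Thus
$$\sqrt n\,V_{vj}=\sqrt{\omega_v}\,F_v=\frac{\mu_j\kappa_a+\langle y(x_v)-\bar y^a,\kappa\rangle}{\mu_j\sqrt{\omega(x_v)}}+O(\varepsilon).$$
Since $\bar y^a+hs=SBe_a$, we have $\mu_j\kappa_a=\langle\bar y^a+hs,\kappa\rangle+o(1)$. So the right side is $\Phi_j(x_v)+O(\varepsilon)$, and part 2 follows by taking $\varepsilon$ small.

None of the events used depends on $\gamma^+-\gamma^-$. This proves the last assertion. ∎

## 6 Mis-clustering rates

**Lemma 6.1.** *Fix $\tau\in(0,0.7)$ and $\rho,\varepsilon>0$. Each of the following holds whp.*

1. *All but at most $ne^{-(\tau-\varepsilon)d}$ nodes satisfy both $I_{a(v)}(x_v)\le\tau$ and $\|X_v-\Phi(x_v)\|\le\rho$.*
2. *If a fixed $x$ has positive coordinates and $I_a(x)<\tau$, then at least $\lfloor ne^{-\tau d}\rfloor$ nodes of $C_a$ satisfy $\|X_v-\Phi(x)\|\le\rho$.*
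3. *Let $h<\theta$. After relabeling, any constant-factor approximation of $k$-means on $(X_v)$ has centres $f_a+o(1)$ and mislabels $o(n)$ nodes.*

*Proof.* Since $p\to0$, for $v\in C_a$ and $\lambda\in\mathbb R^{2k}$ we have
$$d^{-1}\ln\mathbb Ee^{d\langle\lambda,x_v\rangle}\to\sum_im_i^a(e^{\lambda_i}-1).$$
By (T6), $x_v$ satisfies a large deviation principle with speed $d$ and rate $I_a$. Part 1 follows from Markov's inequality and Proposition 5.3.

For part 2, we may assume $ne^{-\tau d}\ge1$. Choose $\tau'\in(I_a(x),\tau)$. Let $T$ count the nodes of $C_a$ with $\|\Phi(x_v)-\Phi(x)\|<\rho/2$. Then $\mathbb ET\ge ne^{-\tau'd}\to\infty$. By (T3), $\mathbb Ee^{-T}\le e^{-0.4\,\mathbb ET}$, so whp $T\ge\mathbb ET/4$. Removing the at most $ne^{-0.7d}$ exceptional nodes of Proposition 5.3 leaves at least $ne^{-\tau d}$.

For part 3, the centres $f_a$ are distinct, because $s_ae_a-s_be_b$ is not a multiple of the positive vector $w$. By Proposition 5.3, the $k$-means cost is $o(n)$. So the centre $\hat f(v)$ assigned to $v$ satisfies $\sum_v\|\hat f(v)-f_{a(v)}\|^2=o(n)$. Every cluster has linear size, and the claim follows. ∎

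### 6.1 Proof of Theorem 3.2

**Upper bound.** We may assume that $\tau=\mathcal E-\varepsilon/2$ is positive. By (1), the compact sets $\Phi(\{I_a\le\tau\})$ are pairwise disjoint. Let them be at least $5\rho$ apart.

Take a box containing their $\rho$-neighbourhoods, and cut it into cubes of diameter at most $\rho$. Label each cube by the nearest of the $k$ sets. Split the complement of the box into finitely many convex cells. This rounding labels correctly every node covered by Lemma 6.1(1), which gives the bound.

**Lower bound.** We may assume that $\tau=\mathcal E+\varepsilon<0.7$. Choose $a\ne b$ and $x,x'$ with $\Phi(x)=\Phi(x')$ and $I_a(x),I_b(x')<\tau$.

We first show that both profiles may be taken to have positive coordinates. As in (6), raising $|x|$ by $t$ while keeping $\Psi$ fixed requires changing $y$ by a vector $u$. If $g=\infty$, then $u=0$. Otherwise, since $|h|\le g$,
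$$\|u\|_1\le\frac{t\,(|x|+|h|)}{2(|x|+g)}\le\frac t2.$$
Add the positive part of $u$ to $x^+$ and its negative part to $x^-$. Spread the remaining mass $t-\|u\|_1$ evenly over all $2k$ coordinates. For small $t>0$, the rate stays below $\tau$.

On the open orthant, $y$ can be varied freely with $|x|$ fixed, so $\Phi$ is an open map there. Hence there is a ball $\mathcal B\subset\mathbb R^{k-1}$ in which every point is the image of a positive profile with $I_a<\tau$, and also of one with $I_b<\tau$.

In any $N$-cell rounding, some cell covers at least a fraction $1/N$ of $\mathcal B$. By convexity and John's ellipsoid theorem, this cell contains a ball of radius $2\rho$ inside $\mathcal B$, where $\rho>0$ depends only on $\mathcal B$ and $N$. Fix a finite $\rho$-net of $\mathcal B$. Then the cell contains the $\rho$-ball around some net point.

By Lemma 6.1(2), whp each of these finitely many $\rho$-balls contains at least $\lfloor ne^{-\tau d}\rfloor$ rows from $C_a$, and as many from $C_b$. The cell has only one label, so one of the two groups is mislabeled. ∎

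### 6.2 Proof of Theorem 3.4, part 3

The top $k-2$ eigenvectors of $K$ have eigenvalue $2\theta s_1$ and vanish at coordinate $k$. As $\sigma\to0$, the matrix $K$ tends to a matrix whose kernel is $\mathbb Re_k$, because $k\ge4$. Since $\mu_{k-1}\le4\theta\sigma$, it follows that $R_{k-1}\to\pm e_k$. So $f_k$ is supported on the last coordinate and $\|f_k\|\to\infty$, while $f_1$ stays bounded.

Obtain $x$ from $m^1$ by adding $\mu_{k-1}$ to $x_k^+$, and subtracting $\mu_{k-1}/2$ from both $x_1^+$ and $x_1^-$. Then
$$|x|=1,\qquad I_1(x)<C\sigma,\qquad\Phi(x)=f_1+\mu_{k-1}\Lambda^{-1}f_k=f_1+f_k.$$
For small $\sigma$, this point is strictly closer to $f_k$ than to $f_1$. Parts 2 and 3 of Lemma 6.1 finish the proof. ∎

### 6.3 Proof of Theorem 3.5

Since $\hat d/d\to1$, whp $\gamma$ takes one of three deterministic values of order $d^{3/2}$. We apply the preceding results to each of them, with $g=\infty$.

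Step 1 has $h=0$, so it mislabels $o(n)$ nodes by Lemma 6.1(3). These nodes meet $o(nd)$ edges whp, by Cauchy–Schwarz and $\mathbb E\sum_vD_v^2=O(nd^2)$. Hence $\hat\eta\to\eta$. Step 2 therefore has $h=h^*$ and $w\in\mathbb R\mathbf 1$. In the coordinates $X_v$, it returns $\hat f_a\to f_a$ and $\hat n_a/n\to s_a$.

The centres $f_a$ are affinely independent. Indeed, if $\sum_at_a=0$ and $\sum_at_af_a=0$, then $(s_at_a)_a$ is a multiple of $\mathbf 1$, which forces $t=0$.

Now write $\Phi(x)=\sum_at_af_a$ with $\sum_at_a=1$. Then $y-\sum_at_a\bar y^a\in\mathbb R\mathbf 1$. In other words,
$$y_a-\theta s_a(2t_a-1)\quad\text{does not depend on }a.$$
So the limiting rule selects the largest signed degree.

If $I_a(x)\le\mathcal E^*-\varepsilon/2$, then (5) gives $y_a-y_b\ge\varepsilon/\ell$ for all $b\ne a$. On this compact set of profiles, the rule is thus correct with a uniform margin. It stays correct when the row moves by a sufficiently small $\rho$, and the centres and proportions move by $o(1)$. Lemma 6.1(1) completes the proof. ∎

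## 7 Concluding remarks and future research directions

The Signed Laplacian embedding works for all fixed cluster proportions, and its error decays exponentially in the degree. With equal clusters, the exponent is the same for every admissible regularization with $h<\theta$. When the two smallest clusters differ, only one asymptotic choice is optimal, and it requires $\gamma^+\ne\gamma^-$.

Our exponents are for fixed $k$, fixed positive noise and fixed proportions, with $|\gamma^+-\gamma^-|=O(d)$. Growing $k$ and the noiseless case are not covered. The lower bounds apply to roundings of the embedding, and not to algorithms that return to the graph for a refinement step. It would also be interesting to find the analogue of $h^*$ when the noise level differs between pairs of clusters.

## Appendix: Summary of main technical tools

In (T1) and (T2), $A_0$ is the adjacency matrix of an unsigned graph whose edges are independent, each with probability at most $d/n$.

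**(T1)** [LR15, Theorem 5.2]. If $d\ge\ln n$, then $\|A_0-\mathbb EA_0\|\le C\sqrt d$ with probability at least $1-n^{-2}$.

**(T2)** [LLV17, Theorem 2.1]. With probability at least $1-n^{-2}$, the following holds for every set of at most $10n/d$ nodes. If deleting the edges at these nodes leaves a graph $A_1$ of maximum degree $d'$, then $\|A_1-\mathbb EA_0\|\le C(\sqrt d+\sqrt{d'})$.

**(T3)** [F92]. Let $F_1,\dots,F_n\ge0$ be functions of independent variables, with each variable affecting at most two of the functions. Then $\mathbb E\prod_vF_v\le\prod_v(\mathbb EF_v^2)^{1/2}$.

**(T4)** Davis–Kahan theorem [YWS15, Theorem 2]. Let $M_0,M_1$ be symmetric. Suppose that $j$ consecutive eigenvalues of $M_0$ are separated from its other eigenvalues by $\Delta>0$. Let $V_0,V_1$ contain orthonormal eigenvectors of $M_0,M_1$ with those indices. Then $\|V_1-V_0O\|_F\le\sqrt{8j}\,\|M_1-M_0\|/\Delta$ for some orthogonal $O$.

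**(T5)** [BLM13, Theorem 3.17]. A convex $L$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4L^2$.

**(T6)** Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]. Suppose that $d^{-1}\ln\mathbb Ee^{d\langle\lambda,x\rangle}$ converges to a function of $\lambda$ that is finite and differentiable everywhere. Then $x$ satisfies a large deviation principle with speed $d$, whose rate is the Legendre transform of the limit.
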